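# THE COST OF REPLACING PROJECTIONS BY LINEAR MINIMIZATION IN PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear minimizations over the feasible set $C$ are needed to solve a Lipschitz pseudomonotone variational inequality to natural residual $\varepsilon$. The diameter of $C$ and the Lipschitz constant are normalized to one. The operator may be evaluated within distance $\delta$ of $C$, any number of times that does not depend on the dimension. For $\delta\le\varepsilon$, and in particular for feasible methods, the answer is $\varepsilon^{-4}$ up to logarithmic factors. The lower bound holds for randomized methods. It also holds when the operator may be evaluated everywhere but is pseudomonotone only on $C$. For operators with an ordinal potential, which include gradients of pseudoconvex functions, we determine the whole trade-off: the answer is $(\delta+\varepsilon)^{-4}+\varepsilon^{-2}$ up to logarithmic factors. For that class, leaving $C$ by about $\sqrt\varepsilon$ is necessary and sufficient to reach the exponent two.

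**Keywords.** Variational inequalities, Pseudomonotone, Relaxed projection, Linear minimization oracle, Lower complexity bound.

**2020 Mathematics Subject Classification:** 47J20, 90C33, 90C60.

## 1. Introduction

Throughout, $\mathbb H$ is a Euclidean space of arbitrary dimension and $C\subseteq\mathbb H$ is nonempty, compact and convex. The variational inequality VI$(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We measure accuracy by the natural residual

$$r(x):=\|x-P_C(x-F(x))\|.$$

We assume that $\operatorname{diam}C\le1$ and that $F$ is $1$-Lipschitz, which can be arranged by scaling.

Much work on (1.1) aims to reduce the use of the projection $P_C$. Korpelevich's extragradient algorithm [1] projects twice per iteration. Censor, Gibali and Reich [2] replaced one projection by a projection onto a half-space. Zou and Ye [3], combining the double inertial steps of [4] with the relaxation of Anh [5], use

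$$\begin{cases}y^n=P_C(\omega^n-\lambda_nF(\omega^n)),\\ T_n=\{u:\langle\omega^n-\lambda_nF(\omega^n)-y^n,u-y^n\rangle\le\gamma\|\omega^n-y^n\|^2\},\\ x^{n+1}=(1-\alpha_n)z^n+\alpha_nP_{T_n}(\omega^n-\lambda_nF(y^n)),\end{cases}$$

where $z^n$ and $\omega^n$ are inertial points. They prove weak convergence under assumptions that include pseudomonotonicity on the whole space.

The slack in $T_n$ suggests removing the remaining projection too. The inclusion $C\subseteq T_n$ holds as soon as $y^n$ is a feasible inexact projection in the sense of Díaz Millán, Ferreira and Ugon [6]. The Frank–Wolfe method [7, 8] finds such a point using only a linear minimization oracle (LMO),

$$\operatorname{lmo}(g)\in\operatorname{argmin}\{\langle g,u\rangle:u\in C\}.$$

An extragradient scheme of this kind needs $O(\varepsilon^{-2})$ iterations, with $O(\varepsilon^{-2})$ LMO calls in each. The total $O(\varepsilon^{-4})$ looks wasteful, because consecutive projection problems are nearly the same. Can inertia, warm starts, stored vertices or randomization reduce it?

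The answer depends on how far from $C$ the operator can be used. Suppose that $F$ can be evaluated within distance $\delta\in[0,1]$ of $C$. Let $\mathcal N_{\rm pm}(\varepsilon,\delta)$ be the dimension-free number of LMO calls needed for pseudomonotone operators. Let $\mathcal N_{\rm pot}(\varepsilon,\delta)$ be that number for the subclass with an ordinal potential (Definitions 2.1 and 2.3). For small $\varepsilon$ and absolute constants $c,c'>0$, we prove

$$c\Big[\big(\delta+\varepsilon\ln^2\tfrac1\varepsilon\big)^{-4}+\varepsilon^{-2}\Big]\le\mathcal N_{\rm pot}(\varepsilon,\delta)\le\mathcal N_{\rm pm}(\varepsilon,\delta)\le c'\varepsilon^{-4}\tag{1.2}$$

and

$$\mathcal N_{\rm pot}(\varepsilon,\delta)\le c'\Big[(\delta+\varepsilon)^{-4}+\varepsilon^{-2}\ln^3\tfrac1\varepsilon\Big].\tag{1.3}$$

The main results are the first inequality of (1.2) and the bound (1.3). The former shows that, among feasible methods, recomputing every relaxed projection from scratch is optimal up to logarithms. Together they show that for $\delta=\varepsilon^a$ the exponent of $\mathcal N_{\rm pot}$ is $2$ if $0\le a\le\frac12$, is $4a$ if $\frac12\le a\le1$, and is $4$ if $a\ge1$.

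LMO methods for monotone problems were developed by Juditsky and Nemirovski [9], and Frank–Wolfe iterations for such problems are analyzed in [10, 11]. Convergence for pseudomonotone problems is proved in [6]. The classical lower bound of Jaggi [8] and Lan [12] uses one simplex and gives $\varepsilon^{-2}$ for the residual. In nonsmooth convex minimization, Thekumparampil et al. [13] save oracle calls by using subgradients outside $C$. The closest lower bounds that we know are the recent $T^{3/4}$ regret bounds for online learning with an LMO [14, 15]. They correspond to the same exponent four, but their losses change from round to round. We need a single Lipschitz pseudomonotone operator that the method can query repeatedly. Our example links many simplices into a chain and hides them by a random rotation, a device taken from [16, 17].

Section 2 fixes the model and collects the tools. Section 3 proves the upper bounds, and Section 4 proves the lower bound.

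## 2. Preliminaries

We write $B(x,R)$ for a closed ball and put $C_\delta:=C+B(0,\delta)$. All constants in $O(\cdot)$ are absolute, and $0<\varepsilon\le\frac13$.

**Definition 2.1.** Let $\Omega$ be convex. A mapping $F:\Omega\to\mathbb H$

(1) is *pseudomonotone* on $\Omega$ if $\langle F(x),y-x\rangle\ge0\Rightarrow\langle F(y),y-x\rangle\ge0$ for all $x,y\in\Omega$;

(2) has an *ordinal potential* on $\Omega$ if there is $f:\Omega\to\mathbb R$ such that

$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ f(x)\le f(y)\ \Rightarrow\ \langle F(y),y-x\rangle\ge0,\quad\forall x,y\in\Omega.\tag{2.1}$$

**Remark 2.2.** Clearly (2) implies (1). Property (2) holds if $F(x)$ is a positive multiple of $\nabla f(x)$ at each $x$ and $f$ is pseudoconvex. Any $f$ in (2.1) is quasiconvex: if $x\in[y,z]$, then one of $\langle F(x),y-x\rangle$ and $\langle F(x),z-x\rangle$ is nonnegative. No algorithm below is given $f$.

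**Definition 2.3.** A *$\delta$-method* is a measurable, possibly randomized procedure which is given $x^0\in C$ and makes adaptive queries of two kinds.

- An LMO call at $g\in\mathbb H$ returns some minimizer $\operatorname{lmo}(g)$.
- An evaluation at $x\in\mathbb H$ returns $F(x)$ if $x\in C_\delta$, and is refused otherwise.

The method succeeds if it outputs $\hat x\in C_\delta$ with $r(\hat x)\le\varepsilon$.

Let $\mathcal N_{\rm pm}(\varepsilon,\delta)$ be the least $M$ with the following property. For some finite $Q=Q(\varepsilon,\delta)$, a $\delta$-method with at most $M$ LMO calls and $Q$ evaluations succeeds with probability at least $\frac12$, in every dimension, whenever $\operatorname{diam}C\le1$ and $F$ is $1$-Lipschitz and pseudomonotone on $C_\delta$. Define $\mathcal N_{\rm pot}$ likewise for operators with an ordinal potential on $C_\delta$.

**Lemma 2.4.** *The function $r$ is $3$-Lipschitz and $\operatorname{dist}(x,C)\le r(x)$. For $x,y\in C$, we have $r(x)\le\|F(x)\|$, $r(x)\le2\|x-P_C(x-\frac12F(x))\|$, and*

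$$\langle F(x),x-y\rangle\le r(x)\big(\|x-y\|+\|F(x)\|\big).\tag{2.2}$$

*Proof.* The first three claims follow from the definition of $r$ and the nonexpansiveness of $P_C$. Put $z=P_C(x-F(x))$, $\alpha=x-z$ and $\alpha'=x-P_C(x-\frac12F(x))$. The two projection inequalities give $\langle\alpha-2\alpha',\alpha-\alpha'\rangle\le0$, so $\|\alpha\|\le2\|\alpha'\|$. Finally, $\langle F(x),z-y\rangle\le\langle x-z,z-y\rangle\le r(x)\|x-y\|$, which gives (2.2). □

For $\gamma\in(0,1]$, a *relaxed projection* $\Pi_\gamma(z)$ is any $y\in C$ with $\langle z-y,u-y\rangle\le\gamma$ for all $u\in C$. It satisfies

$$\|y-P_C(z)\|^2\le\gamma,\qquad\|y-u\|^2\le\|z-u\|^2-\|z-y\|^2+2\gamma,\quad\forall u\in C.\tag{2.3}$$

**Lemma 2.5.** ([7, 8]) *A relaxed projection can be computed with $O(1/\gamma)$ LMO calls.*

*Proof.* Let $e(y)=\frac12\|y-z\|^2-\frac12\operatorname{dist}(z,C)^2$. Start from $y=\operatorname{lmo}(x^0-z)$, where $e(y)\le\frac12$. Compute $v=\operatorname{lmo}(y-z)$ and $G=\langle y-z,y-v\rangle\ge e(y)$. Stop if $G\le\gamma$. Otherwise move to $y+\min\{G,1\}(v-y)$ and repeat. Each move lowers $e$ by at least $\frac12\max\{e(y),\gamma\}^2$. Thus $e\le\gamma$ after $\lceil2/\gamma\rceil$ moves, and at most $2/\gamma$ further moves occur. □

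Let $\Phi$ be $\ell$-Lipschitz on $C$ and $\lambda=1/(2\ell)$. An *extragradient step with data $(\Phi,\lambda,\gamma)$* maps $x\in C$ to $x^+$, where

$$y=\Pi_\gamma(x-\lambda\Phi(x)),\qquad x^+=\Pi_\gamma(x-\lambda\Phi(y)).$$

**Lemma 2.6.** (cf. [3, Lemma 3.9], [6]) *For all $u\in C$,*

$$\|x^+-u\|^2\le\|x-u\|^2-\tfrac34\|x-y\|^2-2\lambda\langle\Phi(y),y-u\rangle+4\gamma.$$

*Proof.* Expanding (2.3) bounds $\|x^+-u\|^2$ by

$$\|x-u\|^2-\|x-y\|^2-\|y-x^+\|^2+2\langle x-\lambda\Phi(y)-y,x^+-y\rangle-2\lambda\langle\Phi(y),y-u\rangle+2\gamma.$$

The fourth term is at most $2\gamma+\|x-y\|\|x^+-y\|\le2\gamma+\frac14\|x-y\|^2+\|x^+-y\|^2$. □

Put $\nu(z)=F(z)/\|F(z)\|$, with $\nu(z)=0$ if $F(z)=0$. Let $A\subseteq C_\delta$ be an explicitly known compact convex set with $z^1\in A\subseteq B(z^1,R)$. A *sweep* of radius $R$ and length $J$ is the normalized gradient iteration (see [18])

$$z^{i+1}=P_A\big(z^i-RJ^{-1/2}\nu(z^i)\big).$$

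It uses no LMO call. Expanding $\|z^{i+1}-b\|^2$ and summing gives

$$\frac1J\sum_{i=1}^J\langle\nu(z^i),z^i-b\rangle\le\frac R{\sqrt J},\quad\forall b\in A.\tag{2.4}$$

The last lemma is a version of the rotation argument in [16, 17].

**Lemma 2.7.** *Let $w_1,\dots,w_n$ be a uniformly random orthonormal family in $\mathbb R^d$. A deterministic procedure makes at most $Q$ moves. In a move it either submits a vector $x$ and learns all $\langle x,w_i\rangle$, or chooses $i$ and has $w_i$ revealed. Let $\tau\in(0,1]$ and $d\ge Q+16nQ/\tau^2$. With probability at least $\frac78$, every submitted $x$ has a component of norm at most $\tau\|x\|$ in the span of the vectors that are still hidden at that time.*

*Proof.* Let $W$ be the span of the vectors submitted or revealed so far. An orthogonal map fixing $W$ pointwise changes no past answer. By induction on the moves, the conditional law of the family is invariant under such maps.

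When $x\notin W$ is submitted, let $b$ be the unit vector along its component orthogonal to $W$. By invariance, the conditional mean of $\langle b,w_i\rangle^2$ is at most $1/(d-Q)$. So $Z:=\sum_b\sum_i\langle b,w_i\rangle^2$ has mean at most $\tau^2/16$, and $Z\le\tau^2/2$ with probability at least $\frac78$.

The vectors $b$ are orthonormal. Each submitted $x$ is the sum of a vector $x'$ in their span and a combination of revealed vectors. Its hidden component has norm at most $\sqrt Z\|x'\|$, while $\|x\|\ge\sqrt{1-Z}\|x'\|$. The claim follows. □

## 3. Algorithms and Their Convergence Analysis

We first record the bound for the straightforward feasible method.

**Proposition 3.1.** *If $F$ is pseudomonotone on $C$, a point $x\in C$ with $r(x)\le\varepsilon$ can be found with $O(\varepsilon^{-4})$ LMO calls and $O(\varepsilon^{-2})$ evaluations, all in $C$.*

*Proof.* Take extragradient steps with data $(F,\frac12,\varepsilon^2/128)$ until $\|x-y\|\le\varepsilon/4$. Then $r(x)\le\varepsilon$ by Lemma 2.4 and (2.3). A solution $x^*$ exists by compactness, and $\langle F(y),y-x^*\rangle\ge0$ on $C$. By Lemma 2.6, every earlier step lowers $\|x-x^*\|^2$ by at least $\varepsilon^2/64$. Now apply Lemma 2.5. □

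The faster algorithm works under the following assumption.

**Assumption 3.2.** *We have $\varepsilon\le\delta\le1$, and $F$ is $1$-Lipschitz with an ordinal potential $f$ on $C_\delta$.*

It uses a subroutine with a parameter $\eta\in(0,1]$.

**Procedure Search$(A)$.** The input is an explicitly known compact convex set $A\subseteq C_\delta$ of diameter at most $2$. Choose $w\in A$. Run a sweep on $A\cap B(w,\eta)$ from $w$, with radius $\eta$ and length $\lceil\eta^{-2}\rceil$. If $\langle\nu(z^i),w-z^i\rangle\ge\eta^2$ for some $i$, replace $w$ by $P_A(w-\eta^2\nu(z^i))$ and repeat. Otherwise return $w$.

**Algorithm 3.3.**

***Step 1.*** Set $\sigma=2^{-18}\varepsilon$, $\rho=\sigma\varepsilon/2$, $\eta=\sigma^2\rho/864$, $h=\delta/8$ and $T=\lfloor2/h^2\rfloor+1$.

***Step 2.*** For $n=0,\dots,T-1$, run a sweep on $B(x^n,h)$ from $x^n$, with radius $h$ and length $\lceil\rho^{-2}\rceil$. Let $d^n$ be the unit vector along $\sum_i\nu(z^i)$, or $0$ if this sum vanishes. Put

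$$x^{n+1}=\Pi_{h^2/4}(x^n-hd^n).$$

After the loop, set $X=\operatorname{conv}\{x^0,\dots,x^{T-1}\}$, $y=\operatorname{Search}(X+B(0,2h))$ and $x=P_X(y)$.

***Step 3.*** While $\|x-y\|>\sigma/4$, put $g=x-y$, $v=\operatorname{lmo}(g)$, $\lambda=\|g\|^2/9$ and

$$A=\{z\in B(y,2\lambda):\langle g,z-y\rangle\ge\lambda\langle g,v-y\rangle\},$$

and replace $(x,y)$ by $(x+\lambda(v-x),\operatorname{Search}(A))$. Call the final $x$ by the name $c^0$.

***Step 4.*** Let $G=\|F(c^0)\|$. If $G\le\varepsilon$, return $c^0$. Otherwise set

$$R=\min\{G/256,1\},\qquad\theta=\varepsilon/256,\qquad\mu_j=2^j\theta/R.$$

Let $m$ be the least positive integer with $\mu_{m-1}\ge1$. Put $R_j=\theta/(m\mu_j)$ and $\Phi_0=F+\mu_0(\cdot-c^0)$.

For $j=0,\dots,m-1$, start at $c^j$ and take $\lceil12\mu_j^{-1}\ln\kappa_j\rceil$ extragradient steps with data $(\Phi_j,\frac16,\mu_jR_j^2/96)$. Here $\kappa_0=2m^2$ and $\kappa_j=8$ for $j\ge1$. Let $c^{j+1}$ be the result, and set $\Phi_{j+1}=\Phi_j+\mu_j(\cdot-c^{j+1})$. Return $c^m$.

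**Remark 3.4.** Step 2 finds a possibly infeasible point that is, up to a small error, at least as good as every point of $C$. Step 3 pulls it toward $C$ without losing this property, at one LMO call per iteration. Its distance estimate is that of Gilbert's algorithm [19], applied here to $C$ and an unknown sublevel set. Step 4 is the recursive regularization of Allen-Zhu [20], used for minimax problems in [21].

For $u\in C$, define

$$K_u:=\{z\in C_\delta:f(z)\le f(u')\text{ for some }u'\in B(u,\rho)\}.$$

This is a union of nested convex sets, so it is convex. It contains $B(u,\rho)$. If $z\in C_\delta\setminus K_u$, then (2.1) gives $\langle F(z),b-z\rangle<0$ for all $b\in K_u$. Hence

$$z\in C_\delta\setminus K_u,\quad B(b,t)\subseteq K_u\quad\Longrightarrow\quad\langle\nu(z),z-b\rangle>t.\tag{3.1}$$

We call $y$ *dominant* if $B(y,\eta)$ meets $K_u$ for every $u\in C$.

**Lemma 3.5.** *Search$(A)$ uses $O(\eta^{-6})$ evaluations and no LMO call. Let $w$ be its output, let $u\in C$, and let $6\eta/\rho\le\lambda\le1$. If $B(z,\eta)$ meets $K_u$ and $z+\lambda(u-z)\in A$, then $B(w,\eta)$ meets $K_u$.*

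*Proof.* Let $w^*$ solve VI$(A,F)$. By pseudomonotonicity, $\langle\nu(z^i),z^i-w^*\rangle\ge0$. At each replacement we therefore have $\langle\nu(z^i),w-w^*\rangle\ge\eta^2$, and $\|w-w^*\|^2$ falls by at least $\eta^4$. This proves the count.

Let $\bar\nu$ be the mean of the $\nu(z^i)$ in the last sweep. By (2.4) and the stopping test, $\langle\bar\nu,w-b\rangle\le2\eta^2$ for $b\in A\cap B(w,\eta)$. For arbitrary $b\in A$, apply this to $w+\frac\eta2(b-w)$ to get $\langle\bar\nu,w-b\rangle\le4\eta$. Thus $\langle\nu(z^i),z^i-b\rangle\le5\eta$ for some $i$.

Take $b=z+\lambda(u-z)$ and $z'\in K_u\cap B(z,\eta)$. By convexity,

$$K_u\supseteq B(z'+\lambda(u-z'),\lambda\rho)\supseteq B(b,5\eta).$$

Now (3.1) forces $z^i\in K_u$, and $z^i\in B(w,\eta)$. □

**Lemma 3.6.** *Step 2 uses $O(\delta^{-4})$ LMO calls. It produces $x\in C$ and a dominant $y$ with $\|x-y\|\le\delta/4$.*

*Proof.* The count follows from Lemma 2.5, and the distance bound is immediate. Fix $u\in C$, and suppose that no ball $B(x^n,h)$ with $n<T$ meets $K_u$. By (3.1), every point of the $n$th sweep satisfies $\langle\nu(z^i),z^i-u\rangle>\rho$. Average these inequalities and subtract (2.4) with $b=x^n-hd^n$. This gives $d^n\ne0$ and $\langle d^n,b-u\rangle>0$. Hence, by (2.3),

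$$\|x^{n+1}-u\|^2\le\|b-u\|^2+\tfrac12h^2\le\|x^n-u\|^2-\tfrac12h^2.$$

This cannot hold $T$ times.

So there are $n<T$ and $z\in K_u\cap B(x^n,h)$. Then $z+h(u-z)\in B(x^n,2h)$. Since $h\ge\sigma^2/144=6\eta/\rho$, Lemma 3.5 shows that $B(y,\eta)$ meets $K_u$. □

**Lemma 3.7.** *Step 3 uses $O(\varepsilon^{-2})$ LMO calls, and*

$$\langle F(u),c^0-u\rangle\le\sigma(\|F(u)\|+\varepsilon),\quad\forall u\in C.\tag{3.2}$$

*Proof.* Suppose inductively that $x\in C$, that $y$ is dominant, and that $\|g\|\le\delta/4$. Then $A\subseteq C_\delta$, because $\|g\|+2\lambda\le\delta$. For $u\in C$ we have $\|u-y\|\le2$ and $\langle g,u\rangle\ge\langle g,v\rangle$, so $y+\lambda(u-y)\in A$. Also $\lambda\ge\sigma^2/144$. By Lemma 3.5, the new $y$ is dominant.

The new difference $g^+$ satisfies $\|g^+-g\|\le3\lambda$ and

$$\langle g,g^+-g\rangle\le\lambda\langle g,v-x\rangle-\lambda\langle g,v-y\rangle=-\lambda\|g\|^2.$$

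Therefore $\|g^+\|^2\le\|g\|^2-\|g\|^4/9$. This closes the induction and shows that $\|g\|^{-2}$ grows by at least $\frac19$ per iteration. The count follows.

At termination, fix $u\in C$. There are $z\in B(y,\eta)$ and $u'\in B(u,\rho)$ with $f(z)\le f(u')$. By (2.1), $\langle F(u'),z-u'\rangle\le0$. As $\|z-u'\|\le2$, we get

$$\langle F(u),c^0-u\rangle\le2\rho+\|F(u)\|(\sigma/4+\eta+\rho),$$

which implies (3.2). □

For Step 4, suppose that $G>\varepsilon$ and put $K=C\cap B(c^0,8R)$. Then $\operatorname{diam}K\le G/16$, and $G/2\le\|F\|\le2G$ on $K$. The next lemma rests on a quantitative form of the first-order condition for pseudomonotonicity in [22].

**Lemma 3.8.** *Let $c\in K$, $\mu>0$ and $\Phi=F+\mu(\cdot-c)$. If $p$ solves VI$(K,\Phi)$, then*

$$\langle\Phi(y),y-p\rangle\ge\tfrac\mu2\|y-p\|^2,\quad\forall y\in K.$$

*Proof.* Put $v=y-p$ and $\psi(t)=\langle F(p+tv),v\rangle$. At $z=p+tv$, write $v=v_\parallel+v_\perp$ with $v_\parallel$ parallel and $v_\perp$ orthogonal to $F(z)$. For small $s>0$, the point $z+sv_\perp$ lies in $C_\delta$. Pseudomonotonicity gives $\langle F(z+sv_\perp)-F(z),v_\perp\rangle\ge0$. Consequently,

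$$\begin{aligned}\langle F(z+sv)-F(z),v\rangle&\ge\langle F(z+sv)-F(z),v_\parallel\rangle+\langle F(z+sv)-F(z+sv_\perp),v_\perp\rangle\\&\ge-2s\|v\|\|v_\parallel\|.\end{aligned}$$

Since $\|v_\parallel\|\le2|\psi(t)|/G$, we have $\psi'\ge-b|\psi|$ almost everywhere, where $b=4\|v\|/G\le\frac14$. Comparison with the equation $\psi'=-b|\psi|$ yields $\psi(1)\ge\psi(0)-2b|\psi(0)|$.

Let $a=\langle\Phi(p),v\rangle\ge0$. Then $|\psi(0)|\le a+\mu\|p-c\|\|v\|$, and so

$$\langle\Phi(y),v\rangle\ge(1-2b)a+\mu\Big(1-\frac{8\|p-c\|}G\Big)\|v\|^2\ge\tfrac\mu2\|v\|^2.\qquad\square$$

**Lemma 3.9.** *Step 4 returns a point of $C$ with residual at most $\varepsilon$, using $O(\varepsilon^{-2}\ln^3\frac1\varepsilon)$ LMO calls.*

*Proof.* If $G\le\varepsilon$, use Lemma 2.4. Otherwise $\theta\le\mu_0\le1$, so $m=O(\ln\frac1\varepsilon)$ and $\mu_j<2$ for $j<m$. Also $R_j=2^{-j}R/m$. We have $\Phi_j=F+\mu_j(\cdot-\bar c^j)$ with $\bar c^j\in\operatorname{conv}\{c^0,\dots,c^j\}$. In particular, $\Phi_j$ is $3$-Lipschitz for $j<m$. Let $p^j$ solve VI$(K,\Phi_j)$.

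First, $\|p^0-c^0\|\le R$. This is trivial if $R=1$. If $R=G/256$, it follows from (3.2), since

$$\mu_0\|p^0-c^0\|^2\le\langle F(p^0),c^0-p^0\rangle\le3\sigma G\le\mu_0R^2.$$

We prove by induction that, for $j<m$,

$$\|c^{j+1}-p^j\|\le R_j,\quad\text{and }p^{j+1}\text{ lies in the ball with diameter }[p^j,c^{j+1}].\tag{3.3}$$

Assume (3.3) for all smaller indices. Then $p^j,c^0,\dots,c^j\in B(c^0,3R)$. Thus Lemma 3.8 applies to $\Phi_j$. Moreover, $p^j$ solves VI$(C,\Phi_j)$, because the ball constraint in $K$ is inactive there.

Consider an extragradient step from $x$ with $\|x-p^j\|\le R$, as holds for $x=c^j$. By (2.3), its intermediate point satisfies $\|y-p^j\|\le\frac32R+R$, so $y\in K$. Lemmas 2.6 and 3.8 give

$$\|x^+-p^j\|^2\le\Big(1-\frac{\mu_j}{12}\Big)\|x-p^j\|^2+\frac{\mu_j}{12}\cdot\frac{R_j^2}2.$$

Hence all iterates of this stage stay in $B(p^j,R)$. Since $\|c^j-p^j\|^2\le\kappa_jR_j^2/2$, the prescribed number of steps gives $\|c^{j+1}-p^j\|\le R_j$.

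Next, add $\langle\Phi_j(p^{j+1}),p^{j+1}-p^j\rangle\ge0$ and $\langle\Phi_{j+1}(p^{j+1}),p^j-p^{j+1}\rangle\ge0$. The result is $\langle p^{j+1}-c^{j+1},p^j-p^{j+1}\rangle\ge0$, which completes (3.3).

Put $w^j=\Phi_j(p^j)-F(p^j)$. Then $\|w^0\|\le\theta$, and (3.3) gives

$$\|w^{j+1}-w^j\|=\mu_j\|2p^{j+1}-p^j-c^{j+1}\|\le\theta/m.$$

So $r(p^{m-1})\le\|w^{m-1}\|\le2\theta$, and $r(c^m)\le2\theta+3R_{m-1}\le\varepsilon$.

By Lemma 2.5, stage $j$ costs $O((\mu_jR_j)^{-2}\ln\kappa_j)=O(m^2\varepsilon^{-2}\ln\kappa_j)$ calls. The sum over $j$ is $O(m^3\varepsilon^{-2})$. □

**Theorem 3.10.** *Under Assumption 3.2, Algorithm 3.3 returns $\hat x\in C$ with $r(\hat x)\le\varepsilon$ after*

$$O\big(\delta^{-4}+\varepsilon^{-2}\ln^3\tfrac1\varepsilon\big)$$

*LMO calls. It evaluates $F$ only on $C_\delta$, and the number of evaluations is bounded by a polynomial in $1/\varepsilon$ that is independent of the dimension.*

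*Proof.* Combine Lemmas 3.5–3.7 and 3.9, noting that $\eta$ is a constant multiple of $\varepsilon^4$. □

Using Proposition 3.1 when $\delta<\varepsilon$, we obtain (1.3).

**Remark 3.11.** If $F$ is monotone on $C$, the conclusion of Lemma 3.8 holds with $K=C$. Step 4 alone, with $R=1$ and any $c^0\in C$, then achieves the bound of Lemma 3.9 with feasible evaluations. So the exponent four proved next does not occur for monotone operators.

## 4. Worst-Case Examples

The main example is a chain of $N$ simplices with $N$ vertices each. The operator discloses the direction to the next simplex only at points that spread their weight over a fixed fraction of the vertices of the current one. Without that direction, the LMO never reaches the next simplex. We normalize the diameter at the end; Lemma 2.4 does not depend on it.

**Example 4.1.** Let $J$ be a positive integer, and put

$$N=256J,\qquad\beta=4\ln(N+1)+10,\qquad\zeta=\frac1{400\beta^2}.$$

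Write points of $\mathbb H=\mathbb R^d\times\mathbb R^d$ as $x=(p,\xi)$. Take orthonormal families $(a_k)_{1\le k\le N}$ in the first factor and $(e_{kj})_{1\le k,j\le N}$ in the second. Define

$$v_{0j}=0,\qquad v_{kj}=(a_1+\dots+a_k,\sqrt N\,e_{kj}),\qquad\zeta_k=\zeta(1-k/N),$$

$$P=\operatorname{conv}\{v_{kj}:0\le k\le N,\ 1\le j\le N\},\qquad C=\operatorname{conv}\bigcup_{k,j}B(v_{kj},\zeta_k).$$

Then $P\subseteq C\subseteq P+B(0,\zeta)$ and $\operatorname{diam}C\le2\sqrt N$. The starting point is $x^0=0$.

Put $s_k(x)=\langle a_k,p\rangle$ and consider the convex functions

$$\varphi_0(x)=\sqrt{1+\|\xi\|^2}-3,\qquad\varphi_k(x)=\tfrac12-s_k(x)\quad(1\le k\le N).$$

For $0\le k\le N$, with $S_{-1}=0$, let

$$E_k=e^{\beta\varphi_k},\qquad S_k=E_0+\dots+E_k,\qquad q_k=\min\{1,S_k\}-\min\{1,S_{k-1}\}.$$

Thus a unit of weight is handed out in the order $0,1,\dots,N$, and index $k$ takes at most $E_k$. Let $\hat q=q/\|q\|$, using the Euclidean norm. Finally, define

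$$V=\sum_{k=0}^N\hat q_k\nabla\varphi_k,\qquad F_1=\frac V{5\beta},\qquad F_2=\min\{1,[2-32\operatorname{dist}(\cdot,C)]_+\}\,F_1.$$

The operators $F_1$ and $F_2$ agree on $C_{1/32}$, and $F_2$ vanishes outside $C_{1/16}$.

**Lemma 4.2.** *Both $F_1$ and $F_2$ are $1$-Lipschitz on $\mathbb H$, and $F_1$ has an ordinal potential on $\mathbb H$.*

*Proof.* The gradients $\nabla\varphi_k$ are mutually orthogonal and have norm at most one. Thus $\|V\|\le1$, and $\sum_k\dot\varphi_k^2\le1$ along any line traversed at unit speed.

At almost every point of such a line, all the locally Lipschitz functions $\min\{1,S_k\}$ are differentiable. Let $l$ be the least index with $S_l\ge1$ at that point. Then

$$\dot q_k=\beta q_k\dot\varphi_k\quad(k<l),\qquad\dot q_l=-\beta\sum_{k<l}q_k\dot\varphi_k,\qquad\dot q_k=0\quad(k>l).$$

If there is no such $l$, the first formula holds for all $k$. In either case $\|\dot q\|\le\sqrt2\,\beta\|q\|$, so $\hat q$ is $\sqrt2\,\beta$-Lipschitz. Since $\nabla\varphi_0$ is $1$-Lipschitz, $V$ is $(\sqrt2\,\beta+1)$-Lipschitz. The cutoff adds at most $32$, and $\sqrt2\,\beta+33\le5\beta$.

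For the potential, put $\omega_k(t)=\min\{1,[t-k]_+\}$ for $0\le t\le N+1$, and $\omega_k(t)=t-N$ for $t\ge N+1$. The function $\Gamma_t=\sum_k\omega_k(t)E_k$ is convex in $x$. For fixed $x$, it increases strictly and continuously in $t$ from $0$ to $\infty$. Let $t(x)$ be the root of $\Gamma_t(x)=1$.

The vector $q(x)$ is a positive multiple of $(\omega_k(t(x))E_k(x))_k$. So $V(x)$ is a positive multiple of $\nabla\Gamma_t(x)$ at $t=t(x)$. By convexity,

$$\begin{aligned}\langle V(x),y-x\rangle\ge0&\Rightarrow\Gamma_{t(x)}(y)\ge1\Rightarrow t(y)\le t(x)\\&\Rightarrow\Gamma_{t(y)}(x)\le1=\Gamma_{t(y)}(y)\Rightarrow\langle V(y),y-x\rangle\ge0.\end{aligned}$$

Hence $f=-t$ satisfies (2.1). □

The next lemma shows that approximate solutions occur only at the end of the chain.

**Lemma 4.3.** *Let $F$ be $F_1$ or $F_2$. If $\hat x\in\mathbb H$ and $r(\hat x)\le\zeta$, then $\|\hat x\|\le2\sqrt N$ and $s_N(\hat x)>\frac14$.*

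*Proof.* By Lemma 2.4, there is $x=(p,\xi)\in P$ with $\|x-\hat x\|\le2\zeta$ and $r(x)\le7\zeta$. This gives the norm bound. It remains to show that $s_N(x)>\frac12$, so suppose otherwise. Then $E_N\ge1$, hence $\sum_kq_k=1$ and $\|q\|\ge(N+1)^{-1/2}$.

We first construct a comparison point. As $x\in P$, we have $1\ge s_1\ge\dots\ge s_N\ge0$. The ratios $q_k/E_k$ are nonincreasing, so for $1\le k<N$,

$$\hat q_k\ge\hat q_{k+1}e^{-\beta(s_k-s_{k+1})}\ge\hat q_{k+1}-\beta(s_k-s_{k+1}).$$

Therefore the numbers $s_k'=\min\{1,s_k+\hat q_k/\beta\}$ are nonincreasing too. With $s'_{N+1}=0$, put

$$y=\sum_{k=1}^N(s_k'-s_{k+1}')\frac1N\sum_{j=1}^Nv_{kj}=\Big(\sum_ks_k'a_k,\ \xi'\Big)\in P.$$

Here $\|\xi'\|\le1$, so $\|x-y\|+\|F(x)\|\le\|\xi\|+2$. Moreover,

$$\langle V(x),x-y\rangle=\hat q_0\frac{\langle\xi,\xi-\xi'\rangle}{\sqrt{1+\|\xi\|^2}}+\sum_{k=1}^N\hat q_k(s_k'-s_k).\tag{4.1}$$

Call an index $k\ge1$ *small* if $s_k>1-1/\beta$, and call $0$ small if $\|\xi\|<2$. A small index has $q_k\le e^{1-\beta/2}$, and hence

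$$\hat q_k\le e^{-4}(N+1)^{-3/2}\le1/\beta.$$

In particular, the sum of $\hat q_k^2$ over small indices is at most $\frac14$.

Each index that is not small contributes at least $\hat q_k^2/\beta$ to (4.1). For $k=0$, this holds because the fraction is then at least $(\|\xi\|-1)/2\ge\frac12$. Small indices $k\ge1$ contribute nonnegative terms. If $0$ is small, it contributes at least $-\hat q_0/4\ge-1/(4\beta)$. So (4.1) is at least $1/(2\beta)$.

If $\|\xi\|>3$, then $\hat q_0=1$, and (4.1) is at least $(\|\xi\|-1)/2\ge(\|\xi\|+2)/5$. In all cases it is therefore at least $(\|\xi\|+2)/(10\beta)$. By (2.2), $r(x)\ge1/(50\beta^2)=8\zeta$, a contradiction. □

Now regard some of the vectors $a_l,e_{lj}$ as revealed and the others as hidden. For $1\le k<N$, we say that we are *at stage $k$* if:

- the revealed $a_l$ are exactly $a_1,\dots,a_k$;
- at most $J$ of the $e_{kj}$ are revealed;
- no $e_{lj}$ with $l>k$ is revealed.

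Put $\tau=\zeta/(2N^{3/2})$. Call a vector $x$ *uninformed* if its component in the span of the hidden vectors has norm at most $\tau\|x\|$.

**Lemma 4.4.** *At stage $k$, the following statements hold.*

(1) *If $g\ne0$ is uninformed, no ball $B(v_{lj},\zeta_l)$ with $l>k$ contains a minimizer of $\langle g,\cdot\rangle$ over $C$.*

(2) *If $x\in C_{1/16}$ is uninformed, then $q_l(x)=0$ for all $l>k$.*

*Proof.* 1. Choose a hidden $e_{ki}$. For $l>k$, the difference $v_{lj}-v_{ki}$ lies in the hidden span and has norm at most $\sqrt{3N}$. Hence

$$\big(\langle g,v_{lj}\rangle-\zeta_l\|g\|\big)-\big(\langle g,v_{ki}\rangle-\zeta_k\|g\|\big)\ge\big(\zeta/N-\tau\sqrt{3N}\big)\|g\|>0.$$

2. It suffices to show that $S_k(x)\ge1$. Write $x=(p,\xi)$. If $\|\xi\|\ge3$, then $E_0\ge1$, so assume $\|\xi\|<3$. Choose a convex combination

$$x'=(p',\xi')=\sum_{l,j}\pi_{lj}v_{lj}\in P,\qquad\|x-x'\|\le\tfrac1{16}+\zeta.$$

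Then $\|\xi'\|\le4$. Since $\tau\|x\|\le\zeta$, the hidden component of $x'$ has norm at most $\frac1{16}+2\zeta\le\frac1{15}$. We have $\langle\xi',e_{kj}\rangle=\sqrt N\pi_{kj}$, so the Cauchy–Schwarz inequality gives

$$s_k(x')=s_{k+1}(x')+\sum_{e_{kj}\text{ hidden}}\pi_{kj}+\sum_{e_{kj}\text{ revealed}}\pi_{kj}\le\frac1{15}+\frac1{15}+4\sqrt{\frac JN}.$$

Thus $s_k(x)\le\frac3{15}+\frac14<\frac12$, and $E_k(x)\ge1$. □

**Theorem 4.5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\delta\le1$ and $Q<\infty$. Consider a randomized $\delta$-method with at most $Q$ evaluations and at most*

$$c\Big[\big(\delta+\varepsilon\ln^2\tfrac1\varepsilon\big)^{-4}+\varepsilon^{-2}\Big]$$

*LMO calls. In a dimension polynomial in $Q$ and $1/\varepsilon$, there is a problem on which it succeeds with probability at most $\frac14$. In this problem $\operatorname{diam}C\le1$, and $F$ is $1$-Lipschitz and has an ordinal potential on all of $\mathbb H$.*

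*The same bound holds for methods that may evaluate $F$ anywhere. In that case $F$ is $1$-Lipschitz on $\mathbb H$ and has an ordinal potential on $C_\delta$.*

*Proof.* We choose the problem at random and bound the success probability for each fixed random seed of the method. Averaging over the seed then yields one fixed problem.

1. *The chain.* In Example 4.1, choose the two orthonormal families independently and uniformly. For the first assertion, use $F_1$ with an evaluation radius of at most $\frac1{32}$. For the second, use $F_2$. For $g\ne0$, let the LMO return $v_{lj}-\zeta_lg/\|g\|$ for the lexicographically first optimal pair $(l,j)$. For $g=0$, let it return $0$.

Suppose that the method makes at most $(N-1)J$ LMO calls. We simulate it by the moves of Lemma 2.7. Every query and the final output are submitted. We reveal $a_1$ at the start, and $a_k$ for $k\ge2$ just before LMO call number $(k-1)J+1$. When an LMO call selects $(l,j)$ with $l\ge1$, we reveal $e_{lj}$. The simulation stops if an answer would require a hidden $a_l$.

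The inner products of a query with the two families determine the optimal pair $(l,j)$. Together with the query $x$ itself, they also determine $q(x)$ and

$$\operatorname{dist}(x,C)=\min_\pi\Big[\Big\|x-\sum\pi_{lj}v_{lj}\Big\|-\sum\pi_{lj}\zeta_l\Big]_+,$$

where $\pi$ ranges over probability vectors. In particular, they determine refusals and the cutoff in $F_2$.

There are $O(Q+N^2)$ moves. Apply Lemma 2.7 to each factor, conditioning on the family in the other. For $d$ polynomially large in $Q$ and $N$, all submitted vectors are uninformed with probability at least $\frac34$.

On this event, Lemma 4.4 and induction show that the simulation is always at a stage $k\le N-1$ and gives every answer correctly. The vector $a_N$ remains hidden, so $|s_N(\hat x)|\le\tau\|\hat x\|$. By Lemma 4.3, $r(\hat x)>\zeta$.

Now replace $C$ by $C/(2\sqrt N)$ and $F$ by $F(2\sqrt N\,\cdot)/(2\sqrt N)$. We conclude that $(N-1)N/256$ calls do not suffice whenever

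$$\delta\le\frac1{64\sqrt N},\qquad\varepsilon\le\frac1{800\beta^2\sqrt N}.\tag{4.2}$$

Put $\Delta=\delta+\varepsilon\ln^2\frac1\varepsilon$, and let $N$ be the largest multiple of $256$ with $\sqrt N\le10^{-6}/\Delta$. Then $N\le\varepsilon^{-2}$ and $\beta\le21\ln\frac1\varepsilon$. If $N>0$, then (4.2) holds, and we obtain a lower bound of order $\Delta^{-4}$. If $N=0$, then $\Delta^{-4}$ is bounded by an absolute constant and is absorbed by part 2.

2. *One simplex* (as in [8, 12]). Suppose that the method makes at most $M$ LMO calls. Put $n=2M+2$, and take a uniformly random orthonormal family $w_1,\dots,w_n$. Let $C=\operatorname{conv}\{w_i\}$, $x^0=w_1$ and $F(x)=x$. Then $r(x)=\|x-\bar w\|$, where $\bar w=\frac1n\sum_iw_i$.

The LMO returns the first optimal vertex, so each call reveals at most one $w_i$. Evaluations reveal none. At the end, the hidden component of $\bar w$ therefore has norm at least $1/\sqrt{2n}$. If $r(\hat x)\le1/(2\sqrt n)$, then $\|\hat x\|\le2$ and the hidden component of $\hat x$ has norm greater than $1/(5\sqrt n)$. By Lemma 2.7 with $\tau=1/(10\sqrt n)$, this has probability at most $\frac18$. Dividing lengths by $\sqrt2$ gives a lower bound of order $\varepsilon^{-2}$, for every $\delta$ and also for unrestricted evaluations.

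The larger of the two lower bounds is at least half their sum. This proves the theorem. □

Theorem 4.5 and Proposition 3.1 give (1.2). Comparing with Theorem 3.10 yields the following.

**Corollary 4.6.** *Let $0<\varepsilon\le\varepsilon_0$.*

(1) *If $0\le\delta\le\varepsilon$, then $\mathcal N_{\rm pm}(\varepsilon,\delta)$ lies between constant multiples of $\varepsilon^{-4}/\ln^8\frac1\varepsilon$ and $\varepsilon^{-4}$.*

(2) *For all $\delta\in[0,1]$, $\mathcal N_{\rm pot}(\varepsilon,\delta)$ equals $(\delta+\varepsilon)^{-4}+\varepsilon^{-2}$ up to constants and powers of $\ln\frac1\varepsilon$.*

(3) *If $\varepsilon\ln^2\frac1\varepsilon\le\delta\le\sqrt\varepsilon/\ln\frac1\varepsilon$, then $\mathcal N_{\rm pot}(\varepsilon,\delta)=\Theta(\delta^{-4})$, with no logarithmic loss.*

## 5. Conclusion

Relaxed projections allow the last projection of an extragradient method to be replaced by linear minimizations. For pseudomonotone problems in high dimension, a method that evaluates the operator only on the feasible set needs $\varepsilon^{-4}$ of them up to logarithms, whatever inertia, memory or randomization it uses. For operators with an ordinal potential, the exponent falls to two exactly when the method may leave the set by about $\sqrt\varepsilon$. The region on which pseudomonotonicity is assumed thus changes the order of the complexity.

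Two questions remain open here. For general pseudomonotone operators with $\delta\gg\varepsilon$, our lower bound applies, but we have not proved a matching upper bound, since Steps 2 and 3 use the potential. Also, Algorithm 3.3 economizes only on LMO calls. Its number of operator evaluations is a polynomial of high degree, and we do not know how far this can be reduced.
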